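# Tracy–Widom Tests for Rank Selection in Biwhitened Data Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis needs the rank of the signal, and in count data the rank is hidden by noise whose variance changes from entry to entry. Biwhitening addresses this by rescaling rows and columns with factors learned from the same data. Its theory has been limited to first order, because the errors in the learned factors exceed the fluctuations that a test must resolve. We prove that these errors do not affect the limit: the leading noise singular values of the biwhitened matrix obey the Tracy–Widom law, with the centering and scaling of white noise. This holds for Poisson rates down to $n^{-1/3+\kappa}$ and for ranks up to $n^{1/3-\kappa}$. We also give a version that assumes no relation between means and variances, and so covers binary data. The resulting tests have asymptotically exact level and a sharp detection threshold. They show that the standard biwhitening estimate of the rank is correct with limiting probability about $0.83$, and that a small change of threshold makes it consistent.

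## 1 Introduction

Large data matrices record genes against cells, words against documents, and users against items. Most analyses begin by projecting such a matrix onto a few singular vectors, and the analyst has to decide how many. When the noise is white, Johnstone (2001) provides a test: the largest noise singular value has a Tracy–Widom limit with explicit constants. Count data are far from white, since the variance of an entry changes with its mean.

For such data, Landa, Zhang and Kluger (2022) propose *biwhitening*. They estimate the variance of each entry, and rescale rows and columns until the estimated variances average to one along every row and column. They show that the rescaled noise follows the Marchenko–Pastur law and that its norm converges to the edge of that law. The rank is estimated by counting singular values above the edge. These guarantees are first-order, as are those of the Dyson equalizer (Landa and Kluger, 2025) and of signflip parallel analysis (Hong, Sheng and Dobriban, 2020). They do not say how often noise crosses the edge.

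Ding and Yang (2022) prove Tracy–Widom limits for noise with a deterministic variance profile. The centering and scaling depend on the unknown profile, so their test uses ratios of eigenvalue gaps; Wu et al. (2026) take a similar route for networks. Such tests work with the unscaled matrix, whose noisiest rows can hide the signal.

With estimated normalizations, Tracy–Widom limits are known in more structured settings. Bickel and Sarkar (2016) estimate a single edge probability, and Lei (2016) and Watanabe and Suzuki (2021) estimate block parameters. Bao, Pan and Zhou (2012) and Pillai and Yin (2012) treat correlation matrices, where only one side is normalized and the normalized vectors stay independent.

We determine the null distribution of biwhitening itself. There are $m+n$ learned factors. They solve a nonlinear system, and each depends on the whole matrix. Their relative errors are of order $n^{-1/2}$ for dense counts and nearly $n^{-1/3}$ for the sparsest counts we allow, whereas the Tracy–Widom scale is $n^{-2/3}$. We show that the learned and the ideal scalings nevertheless produce the same leading noise singular values, up to an error below that scale. To our knowledge this gives the first calibrated test for biwhitened data.

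Our theory concerns independent entries and comparable dimensions. We quote the edge behavior of the *ideally* scaled noise from Ding and Yang (2022), and inherit their regularity condition on the variance profile. The procedure uses no knowledge of that profile.

## 2 Preliminaries and Proposed Method

**Signal and noise.** We observe an $m\times n$ matrix $Y=X+E$. The signal $X$ is deterministic. The entries of $E$ are independent and centered, with unknown variances $\Sigma_{ij}>0$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $c,C$ for positive constants.

**Biwhitening.** Positive vectors $a,b$ *balance* a nonnegative matrix $V$ if every row and every column of $(a_iV_{ij}b_j)$ has average one. A positive matrix can always be balanced. If $V$ can be balanced and its bipartite support graph is connected, the products $a_ib_j$ are unique (Sinkhorn, 1967; Idel, 2016).

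Let $a,b$ balance $\Sigma$, and put $s_{ij}=a_i\Sigma_{ij}b_j$. The ideally scaled data are $Y^\circ_{ij}=\sqrt{a_ib_j}\,Y_{ij}$, and $X^\circ,E^\circ$ are defined in the same way. The signal strengths are
$$d_k=\sigma_k(X^\circ)/(mn)^{1/4},\qquad d_0=\infty .$$

**Assumptions.** Fix $\kappa\in(0,1/3)$.

- **(A1)** $c\le m/n\le C$ and $c\le s_{ij}\le C$.
- **(A2)** For some $\rho\in[n^{-1/3+\kappa},1]$ and all $k\ge2$, we have $\mathbb E|E^\circ_{ij}|^k\le (Ck)^{Ck}\rho^{1-k/2}$.
- **(A3)** There is a fixed function $\gamma$, with $\gamma(t)\to\infty$ as $t\to0$, such that
$$\frac1m\sum_{i'}\Big(t+\frac1n\sum_j(s_{ij}-s_{i'j})^2\Big)^{-1}\ge\gamma(t)$$
for all rows $i$ and all $t\in(0,1]$, and likewise for columns.
- **(A4)** $\bar r:=\operatorname{rank}X\le n^{1/3-\kappa}$.

For sparse counts, $\rho$ plays the role of the fraction of nonzero entries. Condition (A3) holds for block profiles and for piecewise $1/2$-Hölder profiles, in any ordering of rows and columns. We use it only to quote Result 3.1, so our conclusions extend to any profile for which that result holds.

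**Variance estimates.** We consider two choices of a nonnegative matrix $V$ to stand in for $\Sigma$.

- **(V1) Unbiased estimates.** The pairs $(E_{ij},V_{ij})$ are independent, $\mathbb EV_{ij}=\Sigma_{ij}$, and $\mathbb E(V_{ij}/\Sigma_{ij})^k\le C_k\rho^{1-k}$ for all $k\ge1$. For Poisson data one takes $V=Y$.
- **(V2) Squared residuals.** Put $\ell=\lfloor n^{1/3}\rfloor$ and $\tau=\sigma_{\ell+1}(Y)\log n$. Remove from $Y$ its singular components with singular value above $\tau$, and square the entries of what remains. For this choice we assume that $\max\Sigma_{ij}\le C\min\Sigma_{ij}$. We also assume that the projections onto the column and row spaces of $X$ have diagonal entries at most $(\log n)^{-3}$.

Let $\hat a,\hat b$ balance $V$. We will show that they exist, with unique products, with probability tending to one. Define
$$\hat Y_{ij}=\sqrt{\hat a_i\hat b_j}\;Y_{ij},\qquad 
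T_k=\frac{\sigma_k(\hat Y)-\sqrt m-\sqrt n}{\tfrac12\,(m^{-1/2}+n^{-1/2})^{1/3}} . \tag{1}$$
Let $\chi_1>\chi_2>\cdots$ be the limits of the rescaled largest eigenvalues of the Gaussian Orthogonal Ensemble. Thus $\chi_1$ has the Tracy–Widom distribution function $F_1$.

**Theorem 2.1.** *Assume (A1)–(A4), and either (V1) or (V2). Suppose that $d_r\ge1+\kappa$ and $d_{r+1}\le1-\kappa$, where $r\ge0$ may depend on $n$. Then for every fixed $k\ge1$,*
$$\sigma_{r+k}(\hat Y)=\sigma_k(E^\circ)+o_P(n^{-1/6}),$$
*and consequently*
$$(T_{r+1},\dots,T_{r+k})\xrightarrow{d}(\chi_1,\dots,\chi_k).$$

No upper bound on the signal is needed, and under (V1) its singular vectors are arbitrary. A useful test must also reject when a further component is present.

**Lemma 2.2.** *Assume (A1)–(A4), and either (V1) or (V2). If $j\ge1$ and $d_j\ge1+\kappa$, then $T_j\ge cn^{2/3}$ with probability tending to one.*

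### 2.1 The Hypothesis Test

These results give the following procedure.

> **Algorithm 1.** Input: $Y$ and a threshold $t$.
> 1. Form $V$ by (V1) or (V2).
> 2. Balance $V$ by alternately normalizing its rows and columns.
> 3. Compute $T_1,T_2,\dots$ from (1).
> 4. Report $1-F_1(T_{r+1})$ as the p-value for rank $r$, and return $\hat r(t)=\#\{k:T_k>t\}$.

**Corollary 2.3.** *In the setting of Theorem 2.1, for fixed $t$,*
$$\mathbb P(\hat r(t)<r)\to0,\qquad \mathbb P(\hat r(t)=r)\to F_1(t).$$
*If $t_n\to\infty$ and $t_n=o(n^{2/3})$, then $\mathbb P(\hat r(t_n)=r)\to1$.*

This follows by applying Lemma 2.2 to $T_r$ and Theorem 2.1 to $T_{r+1}$. The test of rank $r$ therefore has asymptotically exact level. Its power tends to one if $d_{r+1}\ge1+\kappa$, and to the level if $d_{r+1}\le1-\kappa$.

**Relationship to Landa, Zhang and Kluger (2022).** For Poisson data, $\hat Y$ is their matrix, and counting singular values above $\sqrt m+\sqrt n$ gives $\hat r(0)$. Since $F_1(0)\approx0.83$, this rule overestimates the rank about one time in six, however large the matrix. The choice $t=\log n$ is consistent. Their construction needs an unbiased estimate of the variance from a single observation, which does not exist for Bernoulli entries. Choice (V2) removes that requirement.

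## 3 Proof of Main Result

Put $q=\sqrt{n\rho}$, $\varphi=n^{-1/3}$ and $\varepsilon=\kappa/10$. Then $q^{-1}\le n^{-\kappa/2}\varphi$. Define
$$H=\frac1{(mn)^{1/4}}\begin{pmatrix}0&E^\circ\\E^{\circ T}&0\end{pmatrix},\qquad 
M=\frac1{(mn)^{1/4}}\begin{pmatrix}0&X^\circ\\X^{\circ T}&0\end{pmatrix}.$$
Indices of these matrices range over all $m+n$ rows and columns. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, and let $S_{ij}=\mathbb EH_{ij}^2$. By (A2), $\mathbb E|H_{ij}|^k\le C_k/(nq^{k-2})$ for $k\ge2$.

Let $G(z)=(z-H)^{-1}$, and write $G_{xy}=x^TGy$. Its deterministic approximation is the diagonal matrix $\Pi(z)$ solving
$$\Pi_{ii}^{-1}=z-\sum_jS_{ij}\Pi_{jj},\qquad \operatorname{Im}\Pi_{ii}<0\ \text{ for }\operatorname{Im}z>0 .$$
Since $(s_{ij})$ is balanced, $\Pi$ is constant on each of the two blocks and is the Marchenko–Pastur solution. The upper edge is $\lambda_+=(n/m)^{1/4}+(m/n)^{1/4}$, and
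$$\Pi(\lambda_++\mathrm i\eta)=\Pi_++O(\sqrt\eta),\qquad \Pi_+=\operatorname{diag}\big((n/m)^{1/4}I_m,\ (m/n)^{1/4}I_n\big). \tag{2}$$

We write $Z\prec u$ if $\mathbb P(|Z|>n^\delta u)\le n^{-L}$ for all fixed $\delta,L>0$ and large $n$, uniformly in indices and deterministic unit vectors. All variables below have polynomially bounded moments, so such bounds can be used inside expectations at the cost of a factor $n^\delta$.

We need three known results.

**Result 3.1** (Ding and Yang, 2022; the dense local law is due to Alt, 2017). *Assume (A1)–(A3).*

*(a) For some $c_*>0$, uniformly in $z=\lambda_++\mathrm i\eta$ with $n^{-1+\varepsilon}\le\eta\le c_*$,*
$$\max_{i,j}|G_{ij}-\Pi_{ij}|\prec q^{-1}+(n\sqrt\eta)^{-1/2}+(n\eta)^{-1}.$$

*(b) For fixed $k$, the values $\sigma_1(E^\circ),\dots,\sigma_k(E^\circ)$, centered and scaled as in (1), converge jointly to $\chi_1,\dots,\chi_k$.*

**Result 3.2** (cumulant expansion; see Lee and Schnelli, 2018). *Let $h$ be centered, with cumulants $\mathcal C_k$. For smooth $f$ and $t>0$,*
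$$\mathbb E\,hf(h)=\sum_{k=1}^L\frac{\mathcal C_{k+1}}{k!}\,\mathbb Ef^{(k)}(h)+O_L\Big(\mathbb E|h|^{L+2}\sup_{|x|\le t}|f^{(L+1)}(x)|+\mathbb E\big[|h|^{L+2}1_{|h|>t}\big]\,\|f^{(L+1)}\|_\infty\Big).$$

**Result 3.3** (Ostrowski, 1959). *If $\Lambda$ is symmetric and $\Gamma$ is positive definite, the $k$th eigenvalue of $\Gamma^{1/2}\Lambda\Gamma^{1/2}$ is the $k$th eigenvalue of $\Lambda$ times a number in $[\lambda_{\min}(\Gamma),\lambda_{\max}(\Gamma)]$.*

Set $\eta_0=n^{-2/3+\varepsilon}$. For $\eta\in[\eta_0,c_*]$, the error in Result 3.1(a) is $O(\varphi)$. Also $H_{ij}\prec q^{-1}$. By the resolvent identity, the bound $G_{ij}-\Pi_{ij}\prec\varphi$ persists uniformly when one or two entries of $H$, with their transposes, are changed by amounts $\prec q^{-1}$. We use this for all remainder terms.

The proof measures every perturbation against the positive definite matrix
$$A=(\lambda_1+n^{-2/3})I-H .$$
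A perturbation $D$ with $\|A^{-1/2}DA^{-1/2}\|=o(1)$ moves the top eigenvalues by $o_P(n^{-2/3})$, even when $\|D\|$ is far larger. We will show that the error in the learned scaling has this property.

### 3.1 Delocalization

We first extend the local law to arbitrary directions. The method is that of He, Knowles and Rosenthal (2018). We give the details because our entries may be sparse.

**Lemma 3.4.** *For $z=\lambda_++\mathrm i\eta$ with $\eta_0\le\eta\le c_*$, and deterministic unit vectors $x,y$, we have $(G-\Pi)_{xy}\prec\varphi$.*

*Proof.* We prove the following implication, for an absolute constant $C_0$ and $1\le K\le n$. If
$$G_{xy}\prec K,\qquad \operatorname{Im}G_{xx}\prec K\sqrt\eta\qquad\text{for all real unit }x,y, \tag{3}$$
then $(G-\Pi)_{xy}\prec K^{C_0}\varphi$.

This is enough. At $\eta=c_*$, (3) holds with $K=1$. The function $\eta|\operatorname{Im}G_{xx}|$ increases with $\eta$, and $|\partial_\eta G_{xy}|\le|\operatorname{Im}G_{xx}\operatorname{Im}G_{yy}|^{1/2}/\eta$. So (3) with $K=1$ at $\eta$ gives (3) with $K=n^{2\delta}$ on $[n^{-\delta}\eta,\eta]$. For small $\delta$, the implication restores $K=1$ at scales above $\eta_0$, because $\sqrt{\eta_0}=n^{\varepsilon/2}\varphi$. Finitely many steps reach $\eta_0$, and $\delta$ is arbitrary.

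Assume (3). Then $\sum_k|G_{xk}|^2=|\operatorname{Im}G_{xx}|/\eta\prec Kn\varphi^2$. If $G^{(i)}$ is the resolvent with index $i$ removed, then
$$G_{xi}=G_{ii}\Big(x_i+\sum_{k\ne i}G^{(i)}_{xk}H_{ki}\Big),\qquad G^{(i)}_{xk}=G_{xk}-\frac{G_{xi}G_{ik}}{G_{ii}} .$$
By Rosenthal's inequality, conditionally on $G^{(i)}$, the sum is
$$\prec\Big(\frac1n\sum_k|G^{(i)}_{xk}|^2\Big)^{1/2}+\frac1q\max_k|G^{(i)}_{xk}|\prec K\varphi .$$
Hence $G_{xi},G_{yi}\prec K\omega_i$, where $\omega_i=|x_i|+|y_i|+\varphi$. Up to constants,
$$\sum\omega_j\le n\varphi,\quad\sum\omega_j^2\le n\varphi^2,\quad\sum\omega_j^3\le1,\quad\sum|x_i|\omega_i\le n^{1/6},\quad\sum|x_i|\omega_i^2\le1. \tag{4}$$

Put $Z=(G-\Pi)_{xy}$, $\tilde x=\Pi x$ and $F=Z^{p-1}\bar Z^p$. The equation for $\Pi$ gives
$$\mathbb E|Z|^{2p}=\sum_{i,j}\tilde x_i\,\mathbb E\big[(H_{ij}G_{jy}-S_{ij}\Pi_{jj}G_{iy})F\big].$$
Apply Result 3.2 to each $H_{ij}$, using $\partial_{ij}G=G(e_ie_j^T+e_je_i^T)G$. The remainder is negligible for large $L$, since each further derivative adds only bounded entries of $G$, while each further moment gains $q^{-1}$.

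Consider a term with $k$ derivatives that hit $u$ distinct factors of $F$. We show that the coefficient of the remaining $2p-1-u$ factors is $\prec(K^{C_0}\varphi)^{u+1}$. In the bounds below we omit powers of $K$, of which there are $O(u+1)$.

For $k=1$ and $u=0$, the coefficient together with the subtracted term is
$$\sum_{i,j}S_{ij}\tilde x_i\big[(G_{jj}-\Pi_{jj})G_{iy}+G_{ji}G_{jy}\big].$$
For each $j$, the vector $(nS_{ij}\tilde x_i)_i$ is deterministic and has bounded norm. Summing over $i$ by (3) gives the bound $n^{-1}\sum_j(\varphi+\omega_j)\le C\varphi$. For $k=u=1$, the same summation gives $n^{-1}\sum_j\omega_j^2\le C\varphi^2$.

For $k\ge2$ the cumulant is $O(n^{-1}\varphi^{k-1})$. It therefore suffices to bound $n^{-1}\sum_{i,j}|x_i|\,|\text{product}|$ by $\varphi^{2-(k-u)}$, where the product consists of the differentiated factors of $F$ and the factor coming from $G_{jy}$. A first derivative of $Z$ is $\prec\omega_i\omega_j$, and any derivative of $Z$ is $\prec(\omega_i+\omega_j)^2$. Any derivative of $G_{jy}$ is $\prec\omega_i+\omega_j$. With (4) this gives:

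| Case | Bound on the product | Bound on the normalized sum |
|---|---|---|
| $k-u=0$ | $\omega_i^2\omega_j^2$ | $\varphi^2$ |
| $k-u=1$ | $\omega_j(\omega_i+\omega_j)^2$ | $\varphi$ |
| $k-u=2$, $u\ge1$ | $(\omega_i+\omega_j)^3$ | $1$ |
| $k-u\ge3$ | $\omega_i+\omega_j$ | $n^{1/6}\le\varphi^{-1}$ |

The case $k=2$, $u=0$ remains, and here we need the bound $1$. Terms of $\partial_{ij}^2G_{jy}$ that contain $G_{ij}$ contribute $\varphi n^{1/6}\le1$. The only other term is a multiple of $G_{jj}G_{ii}G_{jy}$. Replacing its diagonal entries by those of $\Pi$ costs $\varphi n^{1/6}$ again. After that we sum over $j$ by (3), before taking absolute values, and obtain $n^{-1}\sum_i|x_i|\sqrt n\le C$.

Young's inequality now gives $\mathbb E|Z|^{2p}\prec(K^{C_0}\varphi)^{2p}$ for every $p$, which proves the implication. ∎

Write
$$J(\eta)=-\operatorname{Im}G(\lambda_++\mathrm i\eta)=\frac{\eta}{(\lambda_+-H)^2+\eta^2}.$$
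Let $\Omega$ be the event $|\lambda_1-\lambda_+|\le\eta_0/2$. By Result 3.1(b), $\mathbb P(\Omega)\to1$.

**Lemma 3.5.** *On $\Omega$, for deterministic unit vectors $x,y$,*
$$x^T(A^{-1}-\Pi_+)y\prec n^{3\varepsilon/2}\varphi,\qquad n^{-2/3}x^TA^{-2}x\prec n^{3\varepsilon/2}\varphi .$$

*Proof.* An eigenvalue $\lambda_+-v$ of $H$ gives the eigenvalue $v+\delta\ge n^{-2/3}$ of $A$, where $v\ge-\eta_0/2$ and $-\eta_0/2\le\delta\le\eta_0$. Treating $v\ge\eta_0$ and $v<\eta_0$ separately, we find
$$\max\Big\{\Big|\frac1{v+\delta}-\frac v{v^2+\eta_0^2}\Big|,\ \frac{n^{-2/3}}{(v+\delta)^2}\Big\}\le\frac{8n^\varepsilon\eta_0}{v^2+\eta_0^2}.$$
So both $|A^{-1}-\operatorname{Re}G(\lambda_++\mathrm i\eta_0)|$ and $n^{-2/3}A^{-2}$ are at most $8n^\varepsilon J(\eta_0)$ in the semidefinite order. By (2) and Lemma 3.4, $(G-\Pi_+)_{xy}\prec n^{\varepsilon/2}\varphi$ at $\eta_0$, and in particular $J(\eta_0)_{xx}\prec n^{\varepsilon/2}\varphi$. Cauchy–Schwarz finishes the proof. ∎

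### 3.2 The Learned Scaling

Let $\bar V_{ij}=a_ib_jV_{ij}$. Define $U=\bar V$ under (V1), and $U_{ij}=(E^\circ_{ij})^2$ under (V2). In both cases the pairs $(E_{ij},U_{ij})$ are independent, $\mathbb EU_{ij}=s_{ij}$, and $\mathbb EU_{ij}^k\le C_k\rho^{1-k}$. Put
$$\mathcal U=\begin{pmatrix}0&U/n\\U^T/m&0\end{pmatrix},\qquad\zeta=\mathcal U-\mathbb E\,\mathcal U,\qquad\xi=\zeta\mathbf 1=\mathcal U\mathbf 1-\mathbf 1 .$$
Define $\mathcal V$ from $\bar V$ in the same way, and let $\mathcal R=\mathcal V-\mathcal U$. For $p\ge2$ we have $\mathbb E|\zeta_{ik}|^p\le C_p/(nq^{2p-2})$. The inequalities of Markov, Rosenthal and Cauchy–Schwarz give
$$\mathcal U_{ik},\ \zeta_{ik}\prec q^{-2},\qquad\xi_i\prec q^{-1},\qquad\mathbb E|\zeta_{ik}||H_{ik}|^p\le\frac{C_p}{nq^p}\quad(p\ge1). \tag{5}$$

Under (V1), $\mathcal R=0$. The next lemma controls it under (V2).

**Lemma 3.6.** *With probability tending to one, $\max_i\sum_k|\mathcal R_{ik}|=o(1)$, and $\|\mathcal Ry\|_1\le C\bar r(\log n)^2\|y\|_\infty$ for all $y$.*

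*Proof.* The procedure is invariant under multiplying $Y$ by a constant, so we may assume that all $\Sigma_{ij}$, $a_i$ and $b_j$ are of order one. With probability tending to one, $\|E\|\le C\sqrt n$ by Result 3.1(b), and $\|E\|_F^2\ge cn^2$ by (5). Since $\bar r\le\ell$, Weyl's inequality gives
$$c\sqrt n\le\sigma_{2\ell+1}(E)\le\sigma_{\ell+1}(Y)\le\|E\| .$$
So $\tau$ is of order $\sqrt n\log n$, and at most $\bar r$ components are removed.

Let $Q$ project onto the removed right singular vectors, and let $P$ project onto the row space of $X$. The residual is $Y(I-Q)=E+\Delta$, where
$$\Delta=X(I-Q)-EQ .$$
The rank of $\Delta$ is at most $2\bar r$. Both $\|\Delta\|$ and $\|X(I-Q)\|$ are at most $\tau+\|E\|$. From $(I-P)Y^T=(I-P)E^T$ we get $\|(I-P)Q\|\le\|E\|/\tau$. Therefore
$$\|e_i^T\Delta\|\le(\log n)^{-3/2}(\tau+\|E\|)+\|e_i^TEP\|+\|E\|^2/\tau .$$
Rosenthal's inequality gives $\|e_i^TEP\|^2\prec\bar r/\rho\le n^{2/3}$. So all rows of $\Delta$ have norm $o(\sqrt n)$, and by symmetry so do all columns.

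Now $\bar V-U$ is the entrywise product of $\Delta^\circ$ and $2E^\circ+\Delta^\circ$, and Cauchy–Schwarz gives the first claim. For $y\in\mathbb R^n$, the vector $(\bar V-U)y$ is the diagonal of $\Delta^\circ\operatorname{diag}(y)(2E^\circ+\Delta^\circ)^T$. Its $\ell_1$ norm is at most the nuclear norm of this matrix, which is at most $C\bar rn(\log n)^2\|y\|_\infty$. The transposed block is treated identically. ∎

**Lemma 3.7.** *With probability tending to one, $V$ has connected support and can be balanced. Moreover, the factors can be chosen so that the vector $x=(a/\hat a,\ b/\hat b)$ satisfies*
$$x=\mathbf 1+\xi+\beta,\qquad\|\beta\|_\infty=o(1),\qquad\|\beta\|_1\le n^{1/3-\kappa+\varepsilon}.$$

*Proof.* Operations on vectors are entrywise. The balancing equations read $x=\mathcal V(1/x)$. Choose $\delta=\delta_n\to0$ that bounds both $\|\xi\|_\infty$ and the absolute row sums of $\mathcal R$, with probability tending to one.

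*A contraction.* The matrix $\mathcal K=UU^T/(mn)$ is symmetric, with row sums $1+O(\delta)$. For $i\ne i'$, the variables $U_{ij}U_{i'j}$ are independent over $j$ and nonnegative. Their means are at least $c$ and their second moments at most $C\rho^{-2}$. So their sum exceeds $cn/2$, except with probability $\exp(-c'n\rho^2)$, and $n\rho^2\ge n^{1/3}$. For $i=i'$ we use Cauchy–Schwarz.

Thus all entries of $\mathcal K$ are at least $c_0/m$. Subtracting this constant from every entry shows that
$$\|\mathcal Kv\|_p\le(1-c_0/2)\|v\|_p\qquad\text{if }\textstyle\sum_iv_i=0,\quad p\in\{1,\infty\}. \tag{6}$$
Each row of $\bar V\bar V^T/(mn)$ is within $O(\delta)$ of the same row of $\mathcal K$ in $\ell_1$, so it has $(1-o(1))m$ positive entries. No column of $V$ vanishes. Hence the support of $V$ is connected.

*Existence.* Consider the set of $v\in\mathbb R^m$ with mean zero and $\|v\|_\infty\le\delta^{2/3}$. On this set,
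$$F(v):=\frac{\bar V}n\Big(1\Big/\Big[\frac{\bar V^T}m\frac1{\mathbf 1+v}\Big]\Big)=\mathbf 1+\mathcal Kv+O(\delta),$$
and the mean of $F(v)$ is $1+O(\delta)$. By (6), the map $v\mapsto F(v)/\operatorname{mean}F(v)-\mathbf 1$ sends the set into itself. Brouwer's theorem gives a $v$ with $F(v)=t(\mathbf 1+v)$.

Take $x^{(1)}=\mathbf 1+v$ and $x^{(2)}=(\bar V^T/m)(1/x^{(1)})$. The matrix with entries $\bar V_{ij}/(x^{(1)}_ix^{(2)}_j)$ has column averages $1$ and row averages $t$, which forces $t=1$. We may multiply $x^{(1)}$ and divide $x^{(2)}$ by a common factor $1+O(\delta)$. We do this so that the first block of $\beta=x-\mathbf 1-\xi$ sums to zero. Then $\|\beta\|_\infty=o(1)$.

*The remainder.* With $w=\xi+\beta$, we have $1/x=\mathbf 1-w+w^2/x$. The balancing equations become
$$(I+\mathcal U)\beta=g,\qquad g=-\mathcal U\xi+\mathcal U(w^2/x)+\mathcal R(1/x).$$
Eliminating the second block gives $(I-\mathcal K)\beta^{(1)}=g^{(1)}-(U/n)g^{(2)}$. The column sums of $\mathcal U$ are bounded, so (6) yields $\|\beta\|_1\le C\|g\|_1$.

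To bound $\mathcal U\xi$, write
$$(\mathcal U\xi)_i=\sum_k\mathcal U_{ik}\zeta_{ki}+\sum_k\mathcal U_{ik}(\xi_k-\zeta_{ki}),$$
where $k$ runs over the block opposite to $i$. The first sum is $\prec q^{-2}$ by (5). In the second, the variables $\xi_k-\zeta_{ki}$ are centered, mutually independent, and independent of $(\mathcal U_{ik})_k$. So that sum is $\prec q^{-1}(\sum_k\mathcal U_{ik}^2)^{1/2}\prec q^{-2}$. Together with Lemma 3.6,
$$\|g\|_1\le n^{\varepsilon/2}\,nq^{-2}+C\|\beta\|_\infty\|\beta\|_1+C\bar r(\log n)^2 .$$
The middle term can be absorbed into $\|\beta\|_1$. Both $nq^{-2}$ and $\bar r$ are at most $n^{1/3-\kappa}$, which proves the claim. ∎

### 3.3 The Scaling Error at the Edge

Let $\Xi=\operatorname{diag}(\xi)$. This is the leading error, and it is built from the same data as $H$. The next lemma shows that it averages out against the eigenvectors near the edge. The cancellation is related to the fluctuation averaging of Erdős, Knowles and Yau (2013), but here the weights $\xi_i$ depend on $H$.

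**Lemma 3.8.** *If $\eta,\eta'\ge\eta_0$ and $\eta\eta'\le n^{-2/3}$, then*
$$\mathbb E\operatorname{tr}\big(J(\eta)\,\Xi\,J(\eta')\,\Xi\big)\prec n^{2/3}q^{-2}\le n^{-\kappa}.$$

*Proof.* Both scales are at most $n^{-\varepsilon}$, so the local laws apply. The trace equals $\sum_{i,j}\xi_i\xi_jJ(\eta)_{ij}J(\eta')_{ij}$. By (2) and (5), the terms with $i=j$ contribute $\prec nq^{-2}\sqrt{\eta\eta'}\le n^{2/3}q^{-2}$.

Fix $i\ne j$. Let $f=G_{ij}G'_{ij}$, where $G$ and $G'$ are resolvents at $\lambda_+\pm\mathrm i\eta$ and $\lambda_+\pm\mathrm i\eta'$. Since $n^2\varphi^4=n^{2/3}$, it suffices to prove
$$\mathbb E\,\xi_i\xi_jf=\sum_{k,l}\mathbb E\,\zeta_{ik}\zeta_{jl}f\prec\varphi^4q^{-2}. \tag{7}$$
The two variables $\zeta_{ik}$ and $\zeta_{jl}$ come from the same entry only when $(k,l)=(j,i)$. That term is $\prec\varphi^2/(nq^2)$, which is within (7).

*Expansion.* For any other pair, regard $f$ as a function of $h=H_{ik}$ and $h'=H_{jl}$, with partial derivatives $\partial$ and $\partial'$. Every derivative of $f$ of bounded order is $\prec1$.

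If $i,j,k,l$ are distinct, every such derivative is $\prec\varphi^2$. Indeed, a derivative of $G_{ij}$ is a sum of products of entries along paths from $i$ to $j$. Each path crosses from $\{i,k\}$ to $\{j,l\}$ through an off-diagonal entry, and the same holds for $G'_{ij}$. Let $N_{kl}=\varphi^2$ in the distinct case and $N_{kl}=1$ otherwise.

Since $\zeta_{ik}$ and $\zeta_{jl}$ are centered and come from different entries, we may replace $f$ in $\mathbb E\,\zeta_{ik}\zeta_{jl}f$ by
$$f(h,h')-f(h,0)-f(0,h')+f(0,0)=hh'\int_0^1\!\!\int_0^1\partial\partial'f(th,t'h')\,dt\,dt' .$$
Expand the integrand to first order at $(0,0)$. Put $\mu_p(k)=\mathbb E\,\zeta_{ik}h^p$ and $\mu'_p(l)=\mathbb E\,\zeta_{jl}h'^p$, which are $O(n^{-1}q^{-p})$ by (5). We obtain
$$\mathbb E\,\zeta_{ik}\zeta_{jl}f=\mu_1\mu_1'\,\mathbb E\,\partial\partial'f+\tfrac12\mu_2\mu_1'\,\mathbb E\,\partial^2\partial'f+\tfrac12\mu_1\mu_2'\,\mathbb E\,\partial\partial'^2f+O_\prec\big(n^{-2}q^{-4}N_{kl}\big). \tag{8}$$

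The derivatives in (8) are at first evaluated at $(0,0)$. We may evaluate them at $(h,h')$ instead. Because $h$ and $h'$ are centered with variance $O(1/n)$, this changes each expectation by $\prec N_{kl}/n\le N_{kl}q^{-2}$, which the error term absorbs.

Only $O(n)$ pairs have $N_{kl}=1$. So the errors sum to $\prec q^{-4}(\varphi^2+n^{-1})$, within (7). In summing the main terms we may also put back the pair $(j,i)$, using the same formulas, at a cost $\prec n^{-2}q^{-2}$.

*Summation.* The vectors $\mu_1$ and $\mu_1'$ are deterministic. By Lemma 3.4, for any index $v$,
$$\sum_k\mu_1(k)G_{kv}\prec\frac{\varphi}{q\sqrt n},\qquad\sum_{k,l}\mu_1(k)\mu_1'(l)G_{kl}\prec\frac1{nq^2}. \tag{9}$$
The same bounds hold for $\mu_1'$ and for $G'$.

In each term of $\partial\partial'f$, the symbols $k$ and $l$ occur once each. There are two cases.

- If they lie in different factors, the first bound in (9) applies twice and gives $\varphi^2/(nq^2)$.
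- If they lie in the same factor, both derivatives hit the same resolvent. The other resolvent contributes its $(i,j)$ entry, which is $\prec\varphi$. The second bound in (9) then gives $\varphi/(nq^2)=\varphi^4q^{-2}$.

In each term of $\partial\partial'^2f$, the symbol $k$ occurs once, and we sum over it by (9). The resolvent not hit by $\partial$ contributes a factor with indices $(i,j)$ or $(i,l)$, which is $\prec\varphi$ unless $l=i$. The total is
$$\prec\frac{\varphi}{q\sqrt n}\cdot\frac{\varphi+n^{-1}}{q^2}\le\frac{\varphi^4}{q^2}.$$
The terms of $\partial^2\partial'f$ are symmetric. This proves (7). ∎

We now combine these estimates. As in Bickel and Sarkar (2016), we separate eigenvalues near the edge, where delocalization is needed, from those far enough away for a norm bound. Our perturbation has full rank, so we make this separation for every pair of dyadic scales.

**Lemma 3.9.** *Let $D=\operatorname{diag}(\xi+\beta)$. Then $\|A^{-1/2}DA^{-1/2}\|=o_P(1)$.*

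*Proof.* Work on $\Omega$, and let $B=\operatorname{diag}(|\beta|)$. By Lemmas 3.5 and 3.7, with probability tending to one,
$$\|A^{-1/2}\operatorname{diag}(\beta)A^{-1/2}\|\le\|B^{1/2}A^{-1}B^{1/2}\|\le C\|\beta\|_\infty+n^{2\varepsilon}\varphi\|\beta\|_1=o(1).$$

For $\Xi$, put $\eta_k=2^k\eta_0$. Let $P_0$ be the spectral projection of $\lambda_+-H$ on $(-\infty,\eta_0]$, and let $P_k$ be that on $(\eta_{k-1},\eta_k]$. Only $O(\log n)$ of these are nonzero. On $\Omega$,
$$A\succeq\tfrac14n^{-\varepsilon}\sum_k\eta_kP_k,\qquad P_k\preceq2\eta_kJ(\eta_k).$$
The first inequality gives
$$\|A^{-1/2}\Xi A^{-1/2}\|\le4n^\varepsilon\sum_{k,l}\frac{\|P_k\Xi P_l\|}{\sqrt{\eta_k\eta_l}} .$$
If $\eta_k\eta_l>n^{-2/3}$, the summand is at most $n^{1/3}\|\Xi\|\prec n^{-\kappa/2}$. Otherwise its square is at most
$$\frac{\operatorname{tr}(P_k\Xi P_l\Xi)}{\eta_k\eta_l}\le4\operatorname{tr}\big(J(\eta_k)\,\Xi\,J(\eta_l)\,\Xi\big).$$
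By Lemma 3.8 and Markov's inequality, this is at most $n^{2\varepsilon-\kappa}$, except with probability $O(n^{-\varepsilon})$. A union bound shows that the norm is at most $Cn^{2\varepsilon-\kappa/2}(\log n)^2=o(1)$, with probability tending to one. ∎

### 3.4 Proof of Theorem 2.1

Let $\hat\lambda_j=\sigma_j(\hat Y)/(mn)^{1/4}$. By Lemma 3.7, these are the leading eigenvalues of $(I+D)^{-1/2}(H+M)(I+D)^{-1/2}$. By Sylvester's law of inertia, for $\theta>0$,
$$\#\{j:\hat\lambda_j>\theta\}=\#\{\text{negative eigenvalues of }\ \theta(I+D)-H-M\}. \tag{10}$$
Take $\theta=\lambda_1+(1-t)n^{-2/3}$, with $t\ge0$ bounded in probability. Put $L=n^{-2/3}A^{-1}$, so that $0\preceq L\preceq I$. Multiplying on both sides by $A^{-1/2}$, we see that (10) counts the eigenvalues above $1$ of
$$A^{-1/2}MA^{-1/2}+tL-\theta A^{-1/2}DA^{-1/2}. \tag{11}$$
The last term is $o_P(1)$ by Lemma 3.9. We show that the other two act on nearly orthogonal subspaces. This is a form of the eigenvalue sticking of Knowles and Yin (2013).

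Write $M=O\Lambda O^T$, where $O$ has $2\bar r$ orthonormal columns and $\Lambda$ is diagonal with entries $\pm d_1,\dots,\pm d_{\bar r}$. The two values on the diagonal of $\Pi_+$ are reciprocal, so $\Pi_+^{-1/2}M\Pi_+^{-1/2}=M$. Hence $W=\Pi_+^{-1/2}O$ is deterministic and satisfies
$$M=W\Lambda W^T,\qquad W^T\Pi_+W=I .$$
Apply Lemma 3.5 to the columns of $W$. Since $\bar rn^{2\varepsilon}\varphi\to0$, we have, in operator norm,
$$W^TA^{-1}W=I+o_P(1),\qquad n^{-2/3}W^TA^{-2}W=o_P(1). \tag{12}$$

By the first relation and Result 3.3, with probability tending to one, $A^{-1/2}MA^{-1/2}$ has exactly $r$ eigenvalues above $1+\kappa/2$, and all the others are below $1-\kappa/2$.

Let $P$ project onto the range of $A^{-1/2}W$. By (12), $\|L^{1/2}P\|=o_P(1)$, and so $L=(I-P)L(I-P)+o_P(1)$. Up to an error $o_P(1)$, the matrix (11) is therefore the orthogonal sum of $A^{-1/2}MA^{-1/2}$ and $t(I-P)L(I-P)$. The $k$th eigenvalue of the second summand is $t/t_k+o_P(1)$, where
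$$t_k=1+n^{2/3}(\lambda_1-\lambda_k).$$
By Result 3.1(b), $t_k$ is bounded in probability.

Fix $\delta\in(0,1)$. With probability tending to one, the count (10) is at least $r+k$ at $t=(1+\delta)t_k$, and at most $r+k-1$ at $t=(1-\delta)t_k$. These two choices correspond to $\theta=\lambda_k\mp\delta t_kn^{-2/3}$. Therefore
$$|\hat\lambda_{r+k}-\lambda_k|\le\delta t_kn^{-2/3}.$$
Since $\delta$ is arbitrary, $\hat\lambda_{r+k}-\lambda_k=o_P(n^{-2/3})$. Multiplying by $(mn)^{1/4}$ gives the first assertion, and Result 3.1(b) gives the second. ∎

### 3.5 Proof of Lemma 2.2

Fix a small constant $t\in(0,c_*]$, and put $A_t=A+tI$. On $\Omega$, in the notation of Lemma 3.5,
$$\Big|\frac1{v+\delta+t}-\frac v{v^2+t^2}\Big|\le\frac{Ct}{v^2+t^2}$$
for large $n$, with $C$ independent of $t$. So $A_t^{-1}-\operatorname{Re}G(\lambda_++\mathrm it)$ lies between $-CJ(t)$ and $CJ(t)$. By (2), (A4) and Lemma 3.4,
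$$W^TA_t^{-1}W=I+O(\sqrt t)+o_P(1).$$
For $t$ small enough, Result 3.3 shows that $A_t^{-1/2}MA_t^{-1/2}$ has at least $j$ eigenvalues above $1+\kappa/2$, with probability tending to one. Also
$$\|A_t^{-1/2}DA_t^{-1/2}\|\le\|A^{-1/2}DA^{-1/2}\|=o_P(1).$$
Apply (10) with $\theta=\lambda_1+n^{-2/3}+t$, where the matrix is $A_t+\theta D-M$. It has at least $j$ negative eigenvalues. Hence $\hat\lambda_j>\lambda_++t/2$, and so $T_j\ge cn^{2/3}$. ∎

## 4 Examples

### 4.1 Poisson Counts

Let $Y_{ij}$ be Poisson with mean $X_{ij}=u_iv_jf(i/m,j/n)$. Suppose that $f$ is bounded away from zero and infinity, and is $1/2$-Hölder on each cell of a fixed rectangular grid. The positive factors $u_i,v_j$ are arbitrary, subject to $\min X_{ij}\ge n^{-1/3+\kappa}$. In particular they may differ by many orders of magnitude.

Balancing removes $u$ and $v$. The factors that balance $f$ are reciprocals of weighted averages of $f$, so they inherit its bounds and its regularity. This gives (A1) and (A3) when $m$ and $n$ are comparable. The Poisson moment formulas give (A2) and (V1), with $V=Y$ and $\rho=\min(1,\min X_{ij})$. Algorithm 1 thus applies whenever (A4) holds. Degree-corrected latent block models are a special case.

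### 4.2 Binary Data

Let $Y_{ij}$ be Bernoulli with $c\rho\le X_{ij}\le\min(C\rho,1-c)$, as in a bipartite network, where $\rho\ge n^{-1/3+\kappa}$ and $m,n$ are comparable. All variances are of order $\rho$, so (A1) and (A2) hold. Under (A3), (A4) and the condition on projections in (V2), the residual version applies. It does not use the Bernoulli form of the variance, and so it also covers tables that mix binary, count and continuous entries with comparable variances.

### 4.3 The Two Exponents

Neither exponent $1/3$ can be improved in Theorem 2.1 as stated. Both examples below use $V=\Sigma$, which (V1) allows.

For the rank, take $m=n$, standard Gaussian noise, and $X=t\operatorname{diag}(I_r,0)$ with $r=\lfloor cn^{1/3}\rfloor$. As $t\to\infty$, $\sigma_{r+1}(Y)$ converges to the norm of the remaining $(n-r)\times(n-r)$ block of noise. If $t$ grows fast enough with $n$, then $T_{r+1}$ converges to $\chi_1-2^{2/3}c$ rather than to $\chi_1$.

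For sparsity, Hwang, Lee and Schnelli (2019) show that the edge of an i.i.d. sparse matrix is displaced by a relative amount of order $q^{-2}$. This reaches the Tracy–Widom scale when $\rho$ is of order $n^{-1/3}$.

## 5 Discussion

We have shown that a matrix can be biwhitened and then tested with the same table of quantiles as white noise, with no resampling and no splitting of the data. The leading error in the learned factors is a vector of row and column sums, and it averages out against the eigenvectors at the edge. The remaining error is small in $\ell_1$, and delocalization makes it harmless.

Three questions are left open. We expect that (A3) is unnecessary for balanced profiles, since $\Pi$ is then explicit; removing it requires only an extension of Result 3.1. For sparser data or larger ranks, the examples of Section 4.3 suggest that a corrected centering is needed. Finally, we have not described the power of the test when a signal strength tends to the critical value $1$.
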